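# Low Rank Neural Representations of Nonlinear Hyperbolic Waves at the Rate of the Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the critical rate at which low rank neural representations (LRNRs) with boundedly many coefficients approximate entropy solutions with data of bounded variation. For scalar conservation laws in $d$ dimensions with arbitrary $C^2$ flux, LRNRs of width $M$ with at most $11d+46$ coefficients achieve $L^1$ error $O(M^{-1/d})$, uniformly in time. For one-dimensional hyperbolic systems with small data, including the compressible Euler equations, every rate $\alpha<1$ is achieved with $O(\log\frac{2}{1-\alpha})$ coefficients. Six coefficients suffice if sparse matrices are admitted. The exponents $1/d$ and $1$ cannot be exceeded at any depth or coefficient count, even at the initial time. In every construction only one coefficient varies, and it equals $t$.

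## 1. Introduction

Nonlinear hyperbolic waves steepen into shocks, which then merge, cross, and emit new waves. A function of bounded variation (BV) in $d$ variables is described to $L^1$ accuracy $\varepsilon$ by about $\varepsilon^{-d}$ numbers, whereas storing its evolution on a grid takes $\varepsilon^{-d-1}$. The extra factor is redundant, because the initial datum determines the solution. Recovering the solution from the datum, however, ordinarily means running a solver for many steps.

This paper shows that a network of fixed depth and fixed rank removes the extra factor. Up to logarithms in the case of systems, the whole evolution needs no more width than a general BV initial datum does, however complicated the shock pattern is. (For systems, this statement uses sparse matrices; with rank-1 matrices alone the loss is an arbitrarily small power.)

**The LRNR coefficient count.** A LRNR is a family of networks whose weights and biases are linear combinations of a few fixed matrices and vectors. Cho, Lee, Park, Rim and Welper [8] introduced the coefficient count of a solution manifold $\mathcal M=\{u(\cdot,t)\mid t\in[0,T]\}$. It is the least number of coefficients with which width $M$ gives error $O(M^{-\alpha})$.

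Their only nonlinear bound, deduced from Rim and Welper [19], is a count of twelve at rate $\alpha=1/2$ for one-dimensional scalar laws with convex flux. Their experiments suggest that LRNRs are also efficient for the 2d Burgers equation and the 1d Euler equations, and they leave optimal constructions and lower bounds open. Dhar, Rim and Yuan [10] have since bounded the count for transported profiles. Their 2d Burgers example remains without a construction.

**Sharp rates for nonlinear waves.** Write $\mathscr C$ for the count when the fixed matrices have rank one, as in the implementations. Write $\mathscr C^{\rm sp}\le\mathscr C$ for the count of [8], which also admits sparse matrices.

| Problem | Rate | Count | Reference |
|---|---|---|---|
| 1d scalar, convex flux | $\alpha=1/2$ | $\mathscr C^{\rm sp}\le12$ | [8, 19] |
| Scalar, any $d$, any flux | $\alpha=1/d$ | $\mathscr C\le 11d+46$ | Thm. 4.1 |
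| 1d systems, small data | $\alpha=1-2^{-K}$ | $\mathscr C=O(K)$ | Thm. 5.1 |
| 1d systems, small data | every $\alpha<1$ | $\mathscr C^{\rm sp}\le6$ | Thm. 5.1 |
| Any of these, worst-case data | $\alpha>1/d$ | $\mathscr C^{\rm sp}=\infty$ | Thm. 6.1 |

Regularity alone gives the rate $1/(d+1)$ and no more (Sec. 6). Any better rate must therefore use the equation.

For scalar laws, we cover space-time by $O(\varepsilon^{-d})$ straight tubes of radius $\varepsilon$, each carrying a single value. For systems, we read Glimm's interaction estimate [12] as a bound on a mixed derivative in characteristic coordinates, and then invert these coordinates in boundedly many layers.

**Other related works.** The network of [19] has width $\varepsilon^{-2}$ but only $O(\varepsilon^{-1})$ free parameters. It rests on a characteristic formula specific to convex scalar laws in one dimension. De Ryck and Mishra [9] approximate entropy solutions by emulating a time-stepping scheme, so the depth grows with the accuracy. Cao, Li and Li [7] analyze a training method for piecewise smooth scalar solutions, with networks of the size of a space-time mesh. Smooth linear transport is treated in [15]. Metric entropy estimates for systems [2] concern the solution set at a fixed time and do not restrict the decoder.

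Several ingredients have precedents. Particles on characteristics with insertion and removal were used in one dimension by Farjoun and Seibold [11]. The threads of Sec. 5 are a simple relative of Liu's wave tracing [16] and of the Lagrangian representation of Bianchini and Modena [4]. The use of mixed derivatives is the principle behind sparse grids [6]. Other borrowed devices are credited where they occur.

## 2. Low Rank Neural Representation

We recall the definitions of [8]. Throughout, $\sigma(z)=\max(z,0)$, $\Omega=(0,1)^d$, and $T>0$ is fixed. The state space $\mathbb R^m$ carries the $\ell_1$ norm, and $B(x,r)$ is an open Euclidean ball.

### 2.1. The LRNR architecture

**Definition 2.1.** A LRNR of depth $L$ and rank $\mathbf r=(r^1_1,r^1_2;\dots;r^L_1,r^L_2)$ is a family of networks $h(x;\mathbf s)=\mathbf W^L z^{L-1}+\mathbf b^L$, where $z^0=x$, $z^\ell=\sigma(\mathbf W^\ell z^{\ell-1}+\mathbf b^\ell)$, and
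$$\mathbf W^\ell=\sum_{i=1}^{r_1^\ell}s^\ell_{1,i}\mathbf W_i^\ell,\qquad \mathbf b^\ell=\sum_{i=1}^{r_2^\ell}s^\ell_{2,i}\mathbf b_i^\ell .$$
It has width $M$ if each hidden layer has at most $M$ neurons. It then belongs to $\mathcal H_{\mathbf r,M}$ if every $\mathbf W_i^\ell$ has rank at most one. It belongs to $\mathcal H^{\rm sp}_{\mathbf r,M}$ if every $\mathbf W_i^\ell$ has rank at most one or has at most $M$ nonzero entries.

Sparsity is not quantified in [8]. Our convention includes the Hadamard–Kronecker matrices considered there.

We call $h(\cdot\,;\mathbf s(t))$ *time-affine* if one bias coefficient of the first layer equals $t$ and all other coefficients equal $1$.

### 2.2. The LRNR coefficient count

**Definition 2.2.** For $\mathcal M\subset L^1(\Omega;\mathbb R^m)$, let
$$e_{\mathbf r,M}(\mathcal M)=\inf_{h\in\mathcal H_{\mathbf r,M}}\ \sup_{u\in\mathcal M}\ \inf_{\mathbf s}\|u-h(\cdot\,;\mathbf s)\|_{L^1(\Omega)},$$
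$$\mathscr C(\mathcal M;\alpha)=\min\Big\{\|\mathbf r\|_1 : \sup_M M^\alpha e_{\mathbf r,M}(\mathcal M)<\infty\Big\}.$$
All depths are allowed, and $\min\emptyset=\infty$. Using $\mathcal H^{\rm sp}_{\mathbf r,M}$ instead gives $e^{\rm sp}_{\mathbf r,M}$ and $\mathscr C^{\rm sp}$.

## 3. Building blocks

### 3.1. Chains

A *stage* is a map $z\mapsto \mathbf V\sigma(\mathbf Wz+\mathbf b)$. Its *width* is its number of neurons, and its *size* is one plus its output dimension. A *chain* is a composition of stages. Its width is the largest of their widths, and its size is the sum of their sizes.

A chain of size $S$ with input $(x,t)$ is a time-affine LRNR of the same width, with rank-1 matrices and
$$\|\mathbf r\|_1\le d+1+S. \tag{3.1}$$
Indeed, the first weight matrix has rank at most $d$, and the column multiplying $t$ becomes an additional bias vector. Each later weight matrix factors through the output of a stage, and each stage has one bias.

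Since $z=\sigma(z)-\sigma(-z)$, a stage can pass along a variable with two neurons. Chains with equally many stages can be run in parallel, in which case sizes and widths at most add. We also use three rules, valid when the input ranges over a finite set.

**(R1)** If $f_1,\dots,f_J$ are affine, then $\sum_i c_i\mathbf 1[f_i(z)\ge0]$ is a stage of width $2J$. This holds because $\mathbf 1[f\ge0]=\sigma(\lambda f+1)-\sigma(\lambda f)$ on a finite set for large $\lambda$. In particular, a step function of one affine form with $J$ pieces is a stage of width $O(J)$.

**(R2)** If $a,b$ are integers of modulus $O(N)$, any polynomial in $(a,b)$ of degree at most three is a stage of width $O(N)$. It is a linear combination of powers of $a+ib$ for $i=0,1,2,3$, and each of these forms takes $O(N)$ values.

**(R3)** For nonzero reals $\pi,\pi'$,
$$2\,\mathbf 1[\pi>0]\,\mathbf 1[\pi'>0]=\mathbf 1[\pi>0]+\mathbf 1[\pi'>0]+\mathbf 1[\pi\pi'>0]-1 .$$

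### 3.2. Reduction to a grid

For $j\in\{0,\dots,N-1\}^d$ and $n\in\{0,\dots,N\}$, put
$$x_j=j/N,\qquad Q_j=x_j+[0,1/N)^d,\qquad t_n=nT/N.$$

**Lemma 3.1.** *Let $u:[0,T]\to L^1(\Omega;\mathbb R^m)$ be Lipschitz, with $|u|\le R$. Suppose a chain $\Phi$ of size $S$ and width $M$ satisfies*
$$\sum_j\int_{Q_j}|u(x,t_n)-\Phi(j,n)|\,dx\le E\qquad\text{for all }n .$$
*Then there is a time-affine LRNR with rank-1 matrices, width $3M+CN$ and $\|\mathbf r\|_1\le3S+2d+5m+8$, whose $L^1(\Omega)$ error is at most $2E+C/N$ at every $t\in[0,T]$. Here $C$ depends only on $d,m,T,R$ and the Lipschitz constant.*

*Proof.* We use the median device of [17]. Let $\rho$ be continuous and piecewise linear with $2N$ breakpoints, and equal to $\min(\lfloor z\rfloor,N)$ for $z\ge0$ outside the intervals $(l-\frac1{3N},l)$, $l=1,\dots,N$.

One stage computes $j_i=\rho(Nx_i)$ for $i\le d$, and $n_a=\rho(Nt/T+a/3)$ for $a=0,1,2$. Apply three copies of $\Phi$ to get $v_a=\Phi(j,n_a)$. Working componentwise, a further stage computes $v_-=\min(v_0,v_1)$, $v_+=\max(v_0,v_1)$ and $v_2$. The next computes the median $v_-+\sigma(v_2-v_-)-\sigma(v_2-v_+)$, and the last clips it to $[-R,R]$. The total size is at most $(d+4)+3S+(5m+3)$, so (3.1) gives the count.

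For every $t$, at least two of the $n_a$ are integers with $|t_{n_a}-t|\le T/N$. Outside a set of $x$ of measure at most $d/(3N)$, the vector $j$ is the index of the cell containing $x$. There the median lies between two correctly evaluated copies of $\Phi$, so its error is at most the sum of their errors. On the exceptional set the error is at most $2mR$. ∎

### 3.3. Markers

Both main constructions select a small family of paths that stays close to every grid point.

Fix $\Lambda,\theta>0$, a radius $\eta\in[8\Lambda T/N,1]$, and finite measures $\mu_0,\dots,\mu_{N-1}$ on $\mathbb R^d$. Suppose that from each grid point $(j,n)$ there starts a path $\gamma:\{n,\dots,N\}\to\mathbb R^d$ with $\gamma(n)=x_j$ and steps of length at most $\Lambda T/N$. Its *charge* at time $n'\ge n$ is
$$\sum_{l=n}^{n'-1}\mu_l\big(B(\gamma(l),3\eta)\big).$$
The path is *alive* at $n'$ if this charge is at most $\theta$. Thus each path is alive on an interval of times beginning at its start.

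**Lemma 3.2.** *Assume that any two paths that are alive at both $l$ and $l+1$, with $|\gamma(l)-\gamma'(l)|\le\eta$, satisfy*
$$\big|(\gamma-\gamma')(l+1)-(\gamma-\gamma')(l)\big|\le\frac{\eta}{4\theta}\,\mu_l\big(B(\gamma(l),3\eta)\big). \tag{3.2}$$
*Then one can select paths, called markers, such that:*

*(a) for each $(j,n)$, some marker alive at $n$ has $|\gamma(n)-x_j|\le\eta$;*

*(b) markers alive at the same time are more than $\eta/2$ apart;*

*(c) there are at most $C\big(\eta^{-d}+\theta^{-1}\sum_l\mu_l(\mathbb R^d)\big)$ markers, with $C=C(d,\Lambda T)$.*

*Proof.* Go through the grid points in order of increasing $n$. Select the path starting at $(j,n)$ whenever (a) does not yet hold there.

For (b), take two markers alive at $n$. When the later one was selected, their distance exceeded $\eta$. Let $l_0\le n$ be the last time at which it exceeds $\eta$, and suppose $l_0<n$. The step after $l_0$ reduces the distance by at most $\eta/4$. By (3.2) and the bound on the charge, the remaining steps up to time $n$ reduce it by at most $\eta/4$ in total.

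For (c), the markers alive at time $N$ are $\eta/2$-separated points of $[-\Lambda T,1+\Lambda T]^d$, so there are $O(\eta^{-d})$ of them. Every other marker collected a charge greater than $\theta$ from times $l$ at which it was alive. By (b), the balls $B(\gamma(l),3\eta)$ of live markers overlap at most $13^d$ times. Hence there are at most $13^d\theta^{-1}\sum_l\mu_l(\mathbb R^d)$ such markers. ∎

## 4. The $d$-dimensional scalar conservation law

Consider
$$\partial_tu+\nabla\cdot F(u)=0\ \text{ in }\mathbb R^d\times(0,T),\qquad u(\cdot,0)=u_0, \tag{4.1}$$
with $F\in C^2(\mathbb R;\mathbb R^d)$, $|u_0|\le R$ and $|u_0|_{TV}<\infty$. Let $\Lambda,\kappa>0$ bound $|F'|$ and $|F''|$ on $[-R,R]$. The entropy solution [14] satisfies
$$|u|\le R,\qquad |u(t)|_{TV}\le|u_0|_{TV},\qquad \|u(t)-u(t')\|_{L^1}\le\Lambda|u_0|_{TV}|t-t'|.$$
In particular, it is locally BV in space-time.

### 4.1. Motivation

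Follow a ball of radius $\eta$ at the velocity $F'(c)$, where $c$ is a median of $u$ on the ball. Away from shocks, the set $\{u>c\}$ moves at exactly this velocity. So $c$ remains nearly a median until the ball has met an amount $\eta^d$ of time-integrated variation. As long as it does, the Poincaré inequality makes $c$ a near-best constant approximation on the ball. The total supply of variation is $T|u_0|_{TV}$, so only $O(\eta^{-d})$ balls should ever need replacing.

### 4.2. LRNR coefficient count for scalar conservation laws

**Theorem 4.1** (Scalar conservation laws in $d$ dimensions). *Let $u$ be the entropy solution of (4.1), and let $\mathcal M=\{u(\cdot,t)|_\Omega\mid t\in[0,T]\}$.*

*(a) There is a rank $\mathbf r$ with $\|\mathbf r\|_1\le11d+46$ such that, for every $M$, some time-affine $h\in\mathcal H_{\mathbf r,M}$ satisfies*
$$\sup_{t\in[0,T]}\|u(\cdot,t)-h(\cdot\,;\mathbf s(t))\|_{L^1(\Omega)}\le CM^{-1/d}.$$
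*The constant $C$ depends only on $d,F,T,R$ and $|u_0|_{TV}$.*

*(b) Consequently, $\mathscr C(\mathcal M;1/d)\le11d+46$.*

We first quantify the persistence of the median.

**Lemma 4.2.** *Let $|c|\le R$, let $\gamma(t)$ be a line with velocity $F'(c)$, and put $B_t=B(\gamma(t),\eta)$. Let $\psi(t)$ be the measure of $\{u(t)>c\}\cap B_t$. Then*
$$|\psi(t'')-\psi(t')|\le3\kappa\int_{t'}^{t''}|Du(t)|(B_t)\,dt\qquad(0\le t'<t''\le T).$$
*The same holds for $\{u(t)<c\}$.*

*Proof.* The chain rule for bounded BV functions [1, Thm. 3.96] states that, for $g\in C^1$,
$$Dg(u)=g'(\tilde u)\,\tilde Du+[g(u)]\,\nu\,\mathcal H^d|_{\mathcal J}.$$
Here $\tilde Du$ is the diffuse part of the space-time derivative and $\tilde u$ is the approximate limit. The jump set $\mathcal J$ has normal $\nu=(\nu_x,\nu_t)$, and brackets denote jumps across it. Applied to (4.1), the rule gives
$$\tilde D_tu=-F'(\tilde u)\cdot\tilde D_xu,\qquad \nu_t=-\bar a\cdot\nu_x,$$
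where $\bar a$ is the mean of $F'$ between the two traces.

Let $g\in C^1$ vanish on $(-\infty,c]$, equal $1$ on $[c+\delta,\infty)$, and satisfy $0\le g'\le2/\delta$. Then
$$(D_t+F'(c)\cdot D_x)g(u)=g'(\tilde u)\big(F'(c)-F'(\tilde u)\big)\cdot\tilde D_xu+[g(u)]\big(F'(c)-\bar a\big)\cdot\nu_x\,\mathcal H^d|_{\mathcal J}.$$
The factor multiplying $\tilde D_xu$ has modulus at most $2\kappa$. Where $[g(u)]\ne0$, the interval between the traces meets $[c,c+\delta]$, so
$$|[g(u)]|\,|F'(c)-\bar a|\le\min\big(1,2|[u]|/\delta\big)\,\kappa\big(\delta+|[u]|\big)\le3\kappa|[u]| .$$
Hence, as measures and uniformly in $\delta$,
$$|(D_t+F'(c)\cdot D_x)g(u)|\le3\kappa|D_xu|\le3\kappa\,|Du(t)|\otimes dt.$$

Test this with $\phi(x-\gamma(t))\chi(t)$, where the smooth cutoffs $\phi$ and $\chi$ increase to the indicators of $B(0,\eta)$ and $(t',t'')$. Since $u$ is continuous in time with values in $L^1_{\rm loc}$, we obtain the asserted bound for $\int_{B_t}g(u(t))\,dx$. Now let $\delta\to0$. The set $\{u<c\}$ is treated symmetrically. ∎

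*Proof of Theorem 4.1.* Put $\eta=\max(\sqrt d,8\Lambda T)/N$, with $N$ so large that $\eta\le1$. Let
$$\mu_l=\int_{t_l}^{t_{l+1}}|Du(t)|\,dt,\qquad \theta=c_0\eta^d,$$
where $c_0=c_0(d,\kappa)>0$ is small. From the grid point $(j,n)$ start the line
$$\gamma(t)=x_j+(t-t_n)F'(c_\gamma),$$
where $c_\gamma$ is a median of $u(t_n)$ on $B(x_j,\eta)$. Sampled at the grid times, these lines are paths in the sense of Sec. 3.3.

*Step 1: a live path carries an accurate value.* Suppose $\gamma$ starts at $n$ and is alive at $n'$, and let $t\in[t_n,t_{n'}]$. The integral $\int_{t_n}^t|Du(\tau)|(B_\tau)\,d\tau$ is at most the charge, hence at most $\theta$. Choose $c_0$ so that $3\kappa\theta\le|B_t|/4$. By Lemma 4.2, each of the sets $\{u(t)\ge c_\gamma\}$ and $\{u(t)\le c_\gamma\}$ fills at least a quarter of $B_t$.

Let $B'\supset B_t$ be any ball of radius $3\eta$, and let $u_{B'}(t)$ be the mean of $u(t)$ on it. On one of those two sets we have $|u(t)-u_{B'}(t)|\ge|c_\gamma-u_{B'}(t)|$. The Poincaré inequality therefore gives
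$$|c_\gamma-u_{B'}(t)|\le\frac4{|B_t|}\int_{B'}|u(t)-u_{B'}(t)|\,dx\le C_1\eta^{1-d}|Du(t)|(B'), \tag{4.2}$$
with $C_1=C_1(d)$.

*Step 2: selection of markers.* Let $\gamma,\gamma'$ be alive at $l$ and $l+1$, and within distance $\eta$ at time $t_l$. During $[t_l,t_{l+1}]$, both moving balls lie in $B'=B(\gamma(t_l),3\eta)$. Applying (4.2) to both and integrating in time yields
$$(t_{l+1}-t_l)\,|F'(c_\gamma)-F'(c_{\gamma'})|\le2\kappa C_1\eta^{1-d}\mu_l(B').$$
This implies (3.2) if $c_0\le1/(8\kappa C_1)$. Since $\sum_l\mu_l(\mathbb R^d)\le T|u_0|_{TV}$, Lemma 3.2 provides $O(N^d)$ markers.

*Step 3: the approximation.* Let $\chi_\gamma(j,n)$ equal $1$ if the marker $\gamma$ is alive at $n$ and $|\gamma(t_n)-x_j|\le\eta$, and $0$ otherwise. Put
$$S_0=\sum_\gamma\chi_\gamma\ge1,\qquad S_1=\sum_\gamma c_\gamma\chi_\gamma .$$
Every value in the average $S_1/S_0$ obeys (4.2) at time $t_n$ with $B'=B(x_j,3\eta)\supset Q_j$. Using the Poincaré inequality again,
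$$\int_{Q_j}\Big|u(x,t_n)-\frac{S_1(j,n)}{S_0(j,n)}\Big|\,dx\le C\eta\,|Du(t_n)|\big(B(x_j,3\eta)\big).$$
These balls have bounded overlap, so the sum over $j$ is $O(1/N)$ for every $n$.

*Step 4: the chain.* We use the standard lifting of polynomial inequalities to linear ones. By (R2), a stage of width $O(N)$ computes the $3d+5$ features
$$j_i,\quad nj_i,\quad n^2j_i\quad(i\le d),\qquad |j|^2,\quad n|j|^2,\quad n,\quad n^2,\quad n^3 .$$

Let $\pi_\gamma=\tilde\eta^2-|x_j-\gamma(t_n)|^2$, with the line $\gamma$ extended to all times. Take $\tilde\eta$ slightly larger than $\eta$, so that on the grid $\pi_\gamma$ never vanishes and is positive exactly when $|x_j-\gamma(t_n)|\le\eta$. If $\gamma$ is alive precisely for $n'\le n\le n''$, then
$$\chi_\gamma=\mathbf 1[\pi_\gamma>0]\Big(\mathbf 1\big[n-n'+\tfrac12>0\big]-\mathbf 1\big[n-n''-\tfrac12>0\big]\Big).$$
Both $\pi_\gamma$ and $n\pi_\gamma$ are affine in the features. By (R3) and (R1), a second stage of width $O(N^d)$ computes $(S_0,S_1)$.

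A third stage computes
$$\Phi=-R+\frac RN\sum_{i=1}^{2N}\mathbf 1\big[S_1\ge(-R+iR/N)\,S_0\big],$$
which is within $R/N$ of $S_1/S_0$.

The chain has size $(3d+6)+3+2=3d+11$. Lemma 3.1 gives a LRNR with $\|\mathbf r\|_1\le11d+46$, width $O(N^d)$ and error $O(1/N)$. For large $M$, take $N$ proportional to $M^{1/d}$. For bounded $M$, the zero network suffices. ∎

## 5. The 1d hyperbolic system

Now let $d=1$, and consider
$$\partial_tu+\partial_xF(u)=0\ \text{ in }\mathbb R\times(0,T),\qquad u(\cdot,0)=u_0, \tag{5.1}$$
with $F$ smooth near a state $\bar u\in\mathbb R^m$. We assume that $DF$ has real distinct eigenvalues $\lambda_1<\dots<\lambda_m$, and that each characteristic field is genuinely nonlinear or linearly degenerate. The Euler equations of an ideal gas satisfy these assumptions away from vacuum.

We take $u_0-\bar u\in L^1$ and $|u_0|_{TV}\le\delta_0$, where $\delta_0>0$ is the smallness constant of the front tracking theory [5, Chs. 7–8]. The entropy solution $u$ is the limit of the front tracking approximations. It is bounded, and Lipschitz in time with respect to the $L^1$ norm.

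### 5.1. Motivation

Straight tubes no longer work, because a wave bends and changes strength whenever it crosses another family. Instead, label the waves of one family from left to right by $y$. Let $X(y,t)$ be their position and $G(y,t)$ their cumulative strength.

Formally, $\partial_y\partial_tX$ is a finite measure because the wave speed has bounded variation. Likewise, $\partial_y\partial_tG$ is a finite measure because the total amount of interaction is bounded. Such functions of two variables can be stored almost as cheaply as functions of one. The solution is a sum of terms $G(X^{-1}(x,t),t)$, a nonlinear analogue of the d'Alembert formula. The remaining difficulty is to invert $X$ in a bounded number of stages.

### 5.2. LRNR coefficient count for systems

**Theorem 5.1** (Hyperbolic systems in one dimension). *Let $u$ be the entropy solution of (5.1), and let $\mathcal M=\{u(\cdot,t)|_\Omega\mid t\in[0,T]\}$. There are an absolute constant $C_0$ and a constant $C=C(F,\bar u,T)$ with the following properties.*

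*(a) For each $K\in\mathbb N$ there is a rank $\mathbf r$ with $\|\mathbf r\|_1\le C_0m^2K$ such that, for every $M\ge2$, some time-affine $h\in\mathcal H_{\mathbf r,M}$ satisfies*
$$\sup_{t\in[0,T]}\|u(\cdot,t)-h(\cdot\,;\mathbf s(t))\|_{L^1(\Omega)}\le C\big(M^{-1+2^{-K}}+M^{-1}\log^2M\big).$$

*(b) For $\mathbf r=(1,2;1,0;1,0;1,0)$ and every $M\ge2$, some time-affine $h\in\mathcal H^{\rm sp}_{\mathbf r,M}$ has error at most $CM^{-1}\log^2M$ in the same norm.*

*(c) For $0<\alpha<1$,*
$$\mathscr C(\mathcal M;\alpha)\le C_0m^2\log_2\frac2{1-\alpha},\qquad\mathscr C^{\rm sp}(\mathcal M;\alpha)\le6 .$$

The proof occupies the rest of this section. Implied constants never depend on $N$ or $K$. We take $N$ large and put
$$\varepsilon=N^{-1}\log^2N .$$

### 5.3. Monotone waves and threads

**Definition 5.2.** A function $U(x,t)$ is a *monotone wave with constant $A$* if $[0,T]$ splits into finitely many intervals $[\tau,\tau')$, the last one closed, on each of which
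$$U(x,t)=\sum_{\beta=1}^{b}a_\beta\,\mathbf 1[x\ge \xi_\beta(t)].$$
Here the masses $a_\beta\ge0$ are constant and the positions $\xi_1\le\dots\le\xi_b$ are affine in $t$. We require that:

1. on each interval, $\sum_\beta a_\beta$, $\max_\beta|\dot\xi_\beta|$ and $\sum_\beta|\dot\xi_{\beta+1}-\dot\xi_\beta|$ are at most $A$;
2. the total variation norms of the measures $\partial_xU(\cdot,\tau+)-\partial_xU(\cdot,\tau-)$, summed over all junction times $\tau$, are at most $A$.

**Proposition 5.3.** *There is $A=A(F,\bar u)$ such that, for every $\delta>0$, there are monotone waves $U_1,\dots,U_{2m^2}$ with constant $A$ and signed coordinate vectors $\mathbf e_i$ satisfying*
$$\sup_{t\in[0,T]}\Big\|u(\cdot,t)-\bar u-\sum_i\mathbf e_iU_i(\cdot,t)\Big\|_{L^1(\Omega)}\le\delta .$$

This is deduced from the front tracking estimates in Appendix A. The number of fronts plays no role in what follows.

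For a function $Z$ on $\{0,\dots,N\}$, write $\operatorname{Var}Z=\sum_n|Z(n+1)-Z(n)|$.

**Lemma 5.4** (Bounded mixed variation). *Let $U$ be a monotone wave with constant $A$. There are pairs of functions $(X_p,G_p)$ on $\{0,\dots,N\}$, $p=1,\dots,P$, called threads, such that:*

*(a) $X_p(n)$ and $G_p(n)$ are nondecreasing in $p$, and $U(X_p(n)-,t_n)\le G_p(n)\le U(X_p(n),t_n)$;*

*(b) for each $(j,n)$ some thread has $X_p(n)=x_j$, and every thread satisfies $|X_p(n+1)-X_p(n)|\le AT/N$;*

*(c) with $X_0=G_0=0$,*
$$\sum_{p=1}^P\Big(\operatorname{Var}(X_p-X_{p-1})+\operatorname{Var}(G_p-G_{p-1})\Big)\le V:=3AT+A .$$

*Proof.* Include the grid times among the interval endpoints. Add two stationary fronts of zero mass at $\pm R_0$, lying outside $[0,1]$ and beyond all other fronts. At a given time, the completed graph
$$\Gamma=\{(x,z):|x|\le R_0,\ U(x-)\le z\le U(x)\}$$
is a staircase, totally ordered by the coordinatewise order. It is the polygon through the points $(\xi_\beta,\sum_{\beta'<\beta}a_{\beta'})$ and $(\xi_\beta,\sum_{\beta'\le\beta}a_{\beta'})$. Placing these vertices at equally spaced parameter values and interpolating linearly gives a nondecreasing surjection $[0,1]\to\Gamma$.

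List chronologically the staircases $\Gamma_0,\Gamma_1,\dots$ at the beginning and at the end of each time interval. For each consecutive pair, choose such surjections $Z_i^-:[0,1]\to\Gamma_i$ and $Z_i^+:[0,1]\to\Gamma_{i+1}$ as follows, and put $\Delta_i=Z_i^+-Z_i^-$.

- *Across an interval $[\tau,\tau')$*, use its list of fronts at both ends. Then $\Delta_i$ is horizontal, bounded by $A(\tau'-\tau)$, and of total variation at most $3A(\tau'-\tau)$.
- *Across a junction*, use the union of the two sets of positions, with masses $a_\beta^-$ before and $a_\beta^+$ after. Then $\Delta_i$ is vertical and has total variation $\sum_\beta|a_\beta^+-a_\beta^-|$.

In both cases $\Delta_i(0)=0$. The total variations of all the $\Delta_i$ sum to at most $V$.

Call a sequence $z^i\in\Gamma_i$ admissible if each pair $(z^i,z^{i+1})$ equals $(Z_i^-(\zeta),Z_i^+(\zeta))$ for some $\zeta$. By surjectivity, an admissible sequence passes through any given point of any $\Gamma_i$. Choose one through $(x_j,U(x_j,t_n))$ for each $(j,n)$.

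For each $i$, sort the points of the chosen sequences as $z_1^i\le\dots\le z_P^i$. Sort the parameters used in the passage from $\Gamma_i$ to $\Gamma_{i+1}$ as $\zeta_1\le\dots\le\zeta_P$. Since both maps $Z_i^\pm$ are nondecreasing,
$$z_p^i=Z_i^-(\zeta_p),\qquad z_p^{i+1}=Z_i^+(\zeta_p).$$
Thus the sorted sequences are again admissible. With $z_0^i=0$ and $\zeta_0=0$,
$$\sum_p\big|(z_p^{i+1}-z_{p-1}^{i+1})-(z_p^i-z_{p-1}^i)\big|=\sum_p|\Delta_i(\zeta_p)-\Delta_i(\zeta_{p-1})|,$$
which is at most the total variation of $\Delta_i$. Let $(X_p(n),G_p(n))$ be the point $z_p^i$ on the staircase of $U(\cdot,t_n)$. Then (a) and (b) hold by construction, and summing over $i$ gives (c). ∎

By the triangle inequality, (c) is inherited by any list of threads taken in nondecreasing order of $p$.

### 5.4. Evaluation along threads

**Lemma 5.5.** *Let $Z_0=0$, and let $Z_1,\dots,Z_J$ be real functions on $\{0,\dots,N\}$ with $J=O(N)$ and $\sum_y\operatorname{Var}(Z_y-Z_{y-1})\le V$. Let $\mathcal D(y)$ be the partition of $(0,y]$ into dyadic intervals given by the binary digits of $y$. There are step functions $\hat Z_I(n)$, with $O(N)$ pieces in total, such that*
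$$\hat Z(y,n):=\sum_{I\in\mathcal D(y)}\hat Z_I(n)\quad\text{satisfies}\quad|\hat Z(y,n)-Z_y(n)|\le\varepsilon .$$
*Moreover, $\hat Z$ is computed by two stages of absolutely bounded size and width $O(N)$.*

*Proof.* For a dyadic interval $I=(a,b]\subset(0,J]$, put $Z_I=Z_b-Z_a$. There are $q=1+\lfloor\log_2J\rfloor$ dyadic scales, so $\sum_I\operatorname{Var}Z_I\le qV$.

Define $\hat Z_I$ by holding its value, and resetting it to $Z_I(n)$ whenever the two differ by more than $\varepsilon/q$. It has at most $1+q\varepsilon^{-1}\operatorname{Var}Z_I$ pieces. The total is at most $2J+q^2V/\varepsilon=O(N)$. The error bound follows because $\mathcal D(y)$ has at most $q$ members.

The $y$ with $I\in\mathcal D(y)$ form an interval of integers. Hence $\hat Z$ is a linear combination of $O(N)$ products $\mathbf 1[y>a]\,\mathbf 1[n>b]$ with $a,b\in\mathbb Z+\frac12$. Compute $(y,n,yn)$ by (R2), and then apply (R3) and (R1). ∎

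### 5.5. Inverting the characteristic coordinates

Fix a monotone wave and its threads. Define
$$\mu_l=\sum_p\big|(X_p-X_{p-1})(l+1)-(X_p-X_{p-1})(l)\big|\,\delta_{X_p(l)} .$$
Then $\sum_l\mu_l(\mathbb R)\le V$, and for $p\le p'$,
$$\big|(X_{p'}-X_p)(l+1)-(X_{p'}-X_p)(l)\big|\le\mu_l\big([X_p(l),X_{p'}(l)]\big). \tag{5.2}$$

We use a square-root recursion of scales, reminiscent of [20]:
$$\eta_k=\max\big(N^{-1+2^{-k}},\varepsilon\big),\qquad k=0,\dots,K .$$
These scales are nonincreasing, $\eta_0=1$, and
$$\eta_{k-1}/\eta_k^2\le N. \tag{5.3}$$

From each grid point, follow a thread passing through it. By (5.2), Lemma 3.2 applies with $\Lambda=A$, $\eta=\eta_k$ and $\theta=\eta_k/4$. It provides $J_k=O(1/\eta_k)$ *markers of level $k$*. Number them $y=1,\dots,J_k$ in nondecreasing order of their thread index, and denote their threads by $(X_y^k,G_y^k)$. Lemma 5.5 gives approximations $\hat X^k$ and $\hat G^k$.

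We say that a marker $y$ of level $k$ *locates* $(j,n)$ if it is alive at $n$ and $|X_y^k(n)-x_j|\le6\eta_k$.

**Lemma 5.6.** *For $k\ge1$ there is a chain of four stages, of absolutely bounded size and width $O(N)$, with the following property. If the level $k-1$ marker $y$ locates $(j,n)$, the chain maps $(j,n,y)$ to $(j,n,y')$, where the level $k$ marker $y'$ locates $(j,n)$.*

*Proof.* Write $H=\eta_{k-1}$ and $\eta=\eta_k$. By Lemma 5.5 and (R1), three stages compute the offset
$$o=\big\lfloor(x_j-\hat X^{k-1}(y,n))/\eta\big\rfloor,$$
while passing along $(j,n,y)$. The offset satisfies
$$|x_j-X_y^{k-1}(n)-o\eta|\le2\eta,\qquad|o|\eta\le8H,$$
so it takes at most $17H/\eta=O(N)$ values. Call the triples $(y,o,n)$ that arise in this way *feasible*.

Say that the level $k$ marker $y'$ *serves* $(y,o)$ at time $n$ if both $y$ and $y'$ are alive at $n$ and
$$|X_{y'}^k(n)-X_y^{k-1}(n)-o\eta|\le4\eta . \tag{5.4}$$
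Such a marker locates every $(j,n)$ that produces the triple $(y,o,n)$. For a feasible triple, Lemma 3.2(a) supplies a serving marker for which the left side of (5.4) is at most $3\eta$.

For each pair $(y,o)$, scan the times in increasing order. At the first feasible time, choose a marker with this stronger $3\eta$ bound. Keep it until it first fails to serve. Choose again in the same way at the first feasible time from then on, and continue.

We claim that $O(N)$ choices are made over all pairs. A serving marker lies in
$$I_y(n)=\big[X_y^{k-1}(n)-12H,\ X_y^{k-1}(n)+12H\big].$$
By Lemma 3.2(b), any point lies in at most $49$ of these intervals with $y$ alive at $n$. Every choice is of one of three kinds.

1. *It is the last choice for its pair.* This includes all choices ended by the death of $y$. There are at most $17J_{k-1}H/\eta=O(1/\eta)$ of these.
2. *It is ended by the death of $y'$.* At its last living time, $y'$ serves pairs with at most $49$ values of $y$, and at most $9$ offsets for each. There are at most $441J_k=O(1/\eta)$ of these.
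3. *It is ended by the failure of (5.4).* Between the time $n_0$ of the choice and the time $n_1$ of failure, $X_{y'}^k-X_y^{k-1}$ has changed by more than $\eta$. By (5.2),
$$\eta<\sum_{l=n_0}^{n_1-1}\mu_l(I_y(l)).$$
For a fixed pair these time ranges are disjoint, and $y$ is alive on them. Summing over $y$ gives at most $49V/\eta$ such choices for each $o$, hence $O(H/\eta^2)$ in total.

The claim now follows from (5.3).

Order the feasible triples lexicographically. This order is induced by an affine form in $(y,o,n)$. The marker currently in use is a step function of that form with $O(N)$ pieces, so a fourth stage computes it by (R1). ∎

### 5.6. Proof of Theorem 5.1

Apply Proposition 5.3 with $\delta=1/N$, and let $U$ be one of the resulting waves. All widths below are $O(N)$, and at the end we take $N$ proportional to $M$. Bounded $M$ is again covered by the zero network.

*Part (a).* For each $n$, pick a level $0$ marker that is alive at $n$ and within distance $1$ of the origin. It locates $(j,n)$ for every $j$, and one stage of width $O(N)$ computes it from $n$.

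Apply Lemma 5.6 for $k=1,\dots,K$ to obtain a level $K$ marker $y$ that locates $(j,n)$, and output $\hat G^K(y,n)$. For $x\in Q_j$ we have $|x-X_y^K(n)|<7\eta_K$. By Lemma 5.4(a), both $G_y^K(n)$ and $U(x,t_n)$ lie between $U(x-7\eta_K,t_n)$ and $U(x+7\eta_K,t_n)$. Integrating in $x$ bounds the error at each grid time by $14A\eta_K+\varepsilon$.

Run the $2m^2$ chains in parallel and combine their outputs as in Proposition 5.3. The result has size $O(m^2K)$ with an absolute constant, width $O(N)$, and error $O(\eta_K)$ at the grid times. Lemma 3.1 proves (a).

*Part (b).* With sparse matrices, all positions can be evaluated at once, and the inverse-bias trick of [19] replaces the inversion.

We first thin out the threads. Let $w_p=\max_n(G_p-G_{p-1})(n)$, so that $\sum_pw_p\le A+V$. Keep the index $1$, and keep both $p-1$ and $p$ whenever $\lfloor(w_1+\dots+w_p)/\varepsilon\rfloor$ increases at $p\ge2$. This keeps $J=O(1/\varepsilon)$ threads. If $p'$ is the last kept index with $p'\le p$, then $0\le G_p-G_{p'}\le\varepsilon$.

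Renumber the kept threads by $y$ and apply Lemma 5.5. Put $\hat g_y(n)=\hat G(y,n)-\hat G(y-1,n)$, with $\hat G(0,n)=0$. Then
$$\sum_y|\hat g_y(n)|\le A+2J\varepsilon=O(1). \tag{5.5}$$
For $x\in Q_j$, the last original thread with $X_p(n)\le x$ has $U(x_j-,t_n)\le G_p(n)\le U(x,t_n)$. Telescoping therefore gives
$$\Big\|U(\cdot,t_n)-\sum_y\hat g_y(n)\,\mathbf 1[\,\cdot\ge X_y(n)]\Big\|_{L^1(\Omega)}\le2\varepsilon+A/N . \tag{5.6}$$

Interpolate each $\hat X_I$ and $\hat G_I$ linearly between the grid times, and denote the resulting sums by $\hat X_y(t)$ and $\hat g_y(t)$. For $t\in[t_n,t_{n+1}]$, the point $\hat X_y(t)$ is within $\varepsilon+AT/N$ of both $X_y(n)$ and $X_y(n+1)$. By (5.5) and (5.6), the function
$$\sum_y\hat g_y(t)\,\mathbf 1[x\ge\hat X_y(t)]$$
is within $O(\varepsilon)$ in $L^1(\Omega)$ of the linear interpolant of $U(\cdot,t_n)$ and $U(\cdot,t_{n+1})$. Summing over the waves and using the Lipschitz continuity of $u$ in time, we obtain error $O(\varepsilon)$ at every $t$.

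Replace each term $g\,\mathbf 1[z\ge0]$ by $\sigma(\lambda z+g)-\sigma(\lambda z)$. This costs $g^2/(2\lambda)$ in $L^1$, which is negligible for large $\lambda$. The result is the following network.

- Layer 1 computes $\sigma(x)=x$, $\sigma(1)=1$ and all $\sigma(t-t_n)$. Its bias has the two coefficients $1$ and $t$.
- Layer 2 computes $x$, $1$, and all $\sigma(\pm\hat X_I(t))$ and $\sigma(\pm\hat G_I(t))$. The interpolants have $O(N)$ pieces in total, so this takes $O(N)$ nonzero weights.
- Layer 3 computes $1$ and the two neurons belonging to each $y$. This takes $O(J\log J)=O(N)$ nonzero weights.
- Layer 4 forms the output.

The waves are placed side by side in the same four sparse matrices. The constant neuron makes all later biases unnecessary. This proves (b).

*Part (c).* Use (a) with $K=\lceil\log_2\frac1{1-\alpha}\rceil$, and use (b). ∎

## 6. Lower bounds on LRNR coefficient counts

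The following bounds allow any depth, weights of any magnitude, and arbitrary dependence of the coefficients on time. The proof adapts the sign-counting argument of [3, 13, 21].

**Theorem 6.1.**

*(a) There is a Lipschitz function $f$ on $[0,1]^d$, vanishing on the boundary, with $\mathscr C^{\rm sp}(\{f\};\alpha)=\infty$ for all $\alpha>1/d$.*

*(b) There is a Lipschitz function $f$ on $[0,1]^{d+1}$ with $\mathscr C^{\rm sp}(\{f(\cdot,t)\mid t\in[0,1]\};\alpha)=\infty$ for all $\alpha>1/(d+1)$.*

*Proof.* Put $D=d$ in case (a) and $D=d+1$ in case (b). The $1$-Lipschitz functions on $[0,1]^D$ that vanish on the boundary form a complete metric space in the uniform norm. Fix $\mathbf r$, an integer $c$, and a rational $\alpha>1/D$. The set $\mathcal E$ of functions with $e^{\rm sp}_{\mathbf r,M}\le cM^{-\alpha}$ for all $M$ is closed. By Baire's theorem, it suffices to show that $\mathcal E$ has empty interior.

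Suppose otherwise. Then $\mathcal E$ contains a ball about some $f_0$ with Lipschitz constant at most $1-a$, where $a>0$. Let $\phi(z)$ be the distance from $z$ to the complement of $[0,1]^D$. For large $N$, the set $\mathcal E$ contains all the functions
$$f_\omega(z)=f_0(z)+\frac aN\sum_{q\in\{0,\dots,N-1\}^D}\omega_q\,\phi(Nz-q),\qquad\omega_q=\pm1 .$$
Take $M=\lceil(N\log N)^{1/\alpha}\rceil$. Each $f_\omega$ has a LRNR approximation $h_\omega$ of rank $\mathbf r$ and width $M$ with error at most $2c/(N\log N)$.

For $\zeta\in[\frac14,\frac34]^d$, let $z_q=(q+\zeta)/N$ in case (a), and $z_q=(q+(\zeta,\frac12))/N$ in case (b). Then $\omega_q(f_\omega-f_0)(z_q)\ge a/(4N)$. On the other hand, the average of $|h_\omega-f_\omega|(z_q)$ over $\zeta$, $q$ and $\omega$ is $o(1/N)$.

Hence there is one $\zeta$ such that, for at least half of all $\omega$, the sign vector of $\big((h_\omega-f_0)(z_q)\big)_q$ differs from $\omega$ in at most $N^D/8$ places. A Hamming ball of this radius has at most $2^{0.55N^D}$ elements. For large $N$, at least $2^{N^D/3}$ distinct sign vectors therefore occur.

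We now bound their number from above. There are $\exp O(M\log M)$ ways to decide which matrices are sparse and to choose their supports. For each choice, the values $h_\omega(z_q)$ depend on $W$ real parameters. Here $W=O(M)$ in case (a), and $W=O(M+N)$ in case (b), where $N$ coefficient vectors are used.

Once the signs in the earlier layers are fixed at all points $z_q$, the preactivations of layer $\ell$ are polynomials of degree at most $3\ell$ in these parameters. By Warren's theorem in the form given in [13], $P$ polynomials of degree at most $g$ in $W$ variables realize at most $(CgP)^W$ sign vectors, zeros included. Applying this layer by layer gives at most $\exp O(W\log N)$ sign vectors in total. Since $W\log N=o(N^D)$, this is a contradiction. ∎

For any flux considered in Sec. 4 or Sec. 5, take as initial datum a constant state plus a small multiple of the function in (a) in one component. The solution manifold contains this datum. Scaling, selecting a component and subtracting a constant cost at most one coefficient, so $\mathscr C^{\rm sp}(\mathcal M;\alpha)=\infty$ for all $\alpha>1/d$. In particular, **a scalar law has finite coefficient count for all bounded BV data if and only if $\alpha\le1/d$.** For systems, the critical exponent is $1$.

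Part (b) identifies what is possible without an equation. Suppose $u$ is bounded, uniformly BV in space, and $L^1$-Lipschitz in time. Its $O(N^{d+1})$ cell averages can be tabulated by (R1), and Lemma 3.1 then gives a bounded count at rate $1/(d+1)$. By (b), these properties alone give no better rate.

## 7. Conclusion

For scalar conservation laws in any dimension, and for one-dimensional systems with small data, the critical LRNR approximation rate equals that of the initial data. Shock formation and interaction do not lower it, and a single coefficient linear in time carries all of the dynamics.

Several questions remain open. For systems, we do not know whether the endpoint $\alpha=1$ is attained, or whether the rank-1 count stays bounded as $\alpha\to1$. Large Euler data, such as the Woodward–Colella example of [8], are not covered. The finite counts above are upper bounds and have not been optimized. Finally, as in [19], the networks are built from the solution itself. The theorems show that these representations exist, but not that training finds them.

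## Appendix A. Decomposition into monotone waves

We prove Proposition 5.3. For every $\delta>0$, the front tracking algorithm [5, Ch. 7; convergence in Ch. 8] provides a function $v$ with the following properties. All implied constants depend only on the system.

**(F1)** The function $v$ is piecewise constant, has finitely many straight fronts, and equals $\bar u$ far to the left. It satisfies $\sup_{t\le T}\|v(t)-u(t)\|_{L^1(\Omega)}\le\delta/2$. At each time, the total strength of all fronts is $O(1)$, and the moduli of the jumps across nonphysical fronts sum to at most $\delta/2$.

**(F2)** A physical front has a family $i\le m$, a signed size $\omega$ and a left state $w$. Its jump is $H_i(\omega,w)$, where $H_i\in C^{1,1}$ and $H_i(0,w)=0$. Its speed is $\lambda_i(w)+O(|\omega|)$, up to a perturbation made to avoid simultaneous interactions. These perturbations can be arbitrarily small, and we choose their moduli to sum to at most $1$. The size of a nonphysical front is the modulus of its jump.

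**(F3)** Each interaction has two incoming fronts, of sizes $\omega'$ and $\omega''$. For each $i\le m$, the outgoing $i$-fronts have sizes of one sign. Their sum differs from the sum of the sizes of the incoming $i$-fronts by $O(|\omega'\omega''|)$. If there is an incoming $i$-front, there is at most one outgoing $i$-front.

**(F4)** The sum of $|\omega'\omega''|$ over all interactions is $O(1)$, by the decay of Glimm's interaction potential.

For each family $i\le m$, component $c\le m$ and sign $\pm$, put
$$U_{i,c}^\pm(x,t)=\sum_{i\text{-fronts }\beta}\sigma\big(\pm[v^c]_\beta\big)\,\mathbf 1[x\ge\xi_\beta(t)],$$
where $[v^c]_\beta$ is the jump of the $c$-th component across the front at $\xi_\beta(t)$. The function $\bar u^c+\sum_i(U^+_{i,c}-U^-_{i,c})$ differs from $v^c$ only by the nonphysical jumps. The error bound therefore follows from (F1).

Condition 1 of Definition 5.2 follows from (F1) and (F2). In particular, for consecutive $i$-fronts with left states $w_\beta$,
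$$\sum_\beta|\dot\xi_{\beta+1}-\dot\xi_\beta|\le\sum_\beta|\lambda_i(w_{\beta+1})-\lambda_i(w_\beta)|+C\sum_\beta|\omega_\beta|+2=O(1).$$

For condition 2, note that (F2) implies
$$H_i(\omega,w)-H_i(\omega,\tilde w)=O(|\omega|\,|w-\tilde w|),$$
$$H_i(\omega'+\omega'',w)-H_i(\omega',w)-H_i(\omega'',w)=O(|\omega'\omega''|).$$
Consider one interaction, with state $w$ on its left. There are three cases.

- *No incoming $i$-front.* The outgoing $i$-fronts have total strength $O(|\omega'\omega''|)$.
- *One incoming $i$-front, say of size $\omega'$.* The incoming and outgoing $i$-fronts both have left state $w+O(|\omega''|)$, and their sizes differ by $O(|\omega'\omega''|)$. Their jumps therefore differ by $O(|\omega'\omega''|)$.
- *Two incoming $i$-fronts, with $\omega'$ on the left.* Their left states are $w$ and $w+O(|\omega'|)$. The outgoing $i$-front has left state $w+O(|\omega'\omega''|)$ and size $\omega'+\omega''+O(|\omega'\omega''|)$. Its jump is the sum of the incoming jumps, up to $O(|\omega'\omega''|)$.

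An absent outgoing front is regarded here as having size zero. Since $\sigma$ is subadditive and Lipschitz, in each case the mass of $\partial_xU_{i,c}^\pm$ at the interaction point increases by at most $O(|\omega'\omega''|)$. By (F4), the sum of all increases is $O(1)$. The sum of all decreases is at most the initial mass plus the sum of all increases. This proves condition 2. ∎
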